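# Exact Last-Iterate Privacy for Correlated Noise and Arbitrary Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bok, Su and Altschuler determined the exact privacy of the last iterate of noisy gradient descent on $m$-strongly convex, $M$-smooth losses. Their characterization requires independent noise, full batches, and a constant learning rate of at most $2/(M+m)$. We give one formula that lifts each of these restrictions. For anticorrelated noise whose memory is matched to the range of curvatures, it gives the entire worst-case $f$-DP curve, for every batch schedule. This covers DP-$\lambda$CGD and $\nu$-DP-FTRL in explicit parameter ranges, and it replaces their divergent multi-epoch guarantees by convergent ones. For independent noise, the formula is the optimal Gaussian DP parameter for every schedule of batches, learning rates and noise levels. As an application, we show that stochastic batches and random reshuffling have the same privacy profile as full batches, up to an explicit error that vanishes with the number of effective epochs. The proofs extend shifted interpolation to correlated noise and convert its dual solution into worst-case losses.

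## 1 Introduction

A private training run usually publishes only its final model. For convex losses, this can leak much less than publishing every iterate, a phenomenon known as privacy amplification by iteration [FMTT18]. With strong convexity or a bounded domain, the leakage even stays bounded as training continues [YS22, AT22, ABT24].

Bok, Su and Altschuler [BSA24] carried this phenomenon over to $f$-differential privacy [DRS22] by a technique they call shifted interpolation. Their central result says that full-batch noisy gradient descent on strongly convex, smooth losses satisfies $\mu$-Gaussian DP ($\mu$-GDP) with

$$\mu=\frac{L}{n\sigma}\sqrt{\frac{1-c^t}{1+c^t}\,\frac{1+c}{1-c}},\tag{1.1}$$

where $c$ is the contraction factor of one step. For learning rates $\eta\le 2/(M+m)$, quadratic losses attain this bound.

Outside this setting, much less is known. For cyclic batches, the upper and lower bounds of [BSA24] can differ by the square root of the number of batches. For stochastic batches, their bound can be vacuous while (1.1) is small. Later work has relaxed convexity and smoothness [KR24, CL24, BFG25], always with independent noise.

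Correlated noise is a particularly large gap, and [BSA24, §6] leaves both it and heteroscedastic noise open. DP-FTRL and other matrix mechanisms improve utility by cancelling part of the noise added earlier [KMS+21, DMR+22, CDP+24, KMPL26]. Their accounting assumes that all iterates are released, so it diverges with the number of epochs. Amplification by iteration does not apply directly, because noise that hides a record at one step may be subtracted at a later one.

What is the exact privacy of the last iterate for these algorithms?

### 1.1 Contribution

Let $s_k$ be the sensitivity of step $k$, let $c_k$ be its Lipschitz constant, and let $B$ be the matrix that correlates the noise. Our answer is

$$\mu_\star=\max_{w\in W\setminus\{0\}}\frac{\langle s,w\rangle}{\|B^\top w\|},\qquad W=\{w\in\mathbb R_{\ge0}^t:\ w_{k-1}\le c_kw_k\text{ for }2\le k\le t\}.\tag{1.2}$$

Computing $\mu_\star$ is a convex quadratic program in $t$ variables.

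For **correlated noise**, we prove a last-iterate guarantee for every $B$ (Theorem 4.1). To our knowledge it is the first amplification by iteration for such noise. When $B$ is matched to the curvature range (Definition 4.2), the worst-case tradeoff function is exactly $G(\mu_\star)$, for every batch schedule and horizon (Theorem 4.3). For Toeplitz noise we also give a closed form that is uniform in time (Theorem 4.4).

For **independent noise**, $\mu_\star$ is the optimal GDP parameter with no restriction on the batches, learning rates or noise levels (Theorem 4.6). Formula (1.1) is a special case, and we show that it is exact on the whole range $\eta<2/M$. This also closes the gap for cyclic batches (Corollary 4.7).

For **random batches**, we show that the worst-case $(\varepsilon,\delta)$ profile equals that of (1.1) up to an explicit error (Theorem 4.8). The error vanishes in regimes where the stochastic bound of [BSA24] becomes vacuous.

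Our exactness results have two limits. For independent noise and learning rates below $1/M$, we generally identify the optimal GDP parameter but not the whole curve. For unmatched correlated noise, we generally have only the guarantee.

### 1.2 Techniques

The upper bounds build on the shifted interpolation of [BSA24], which in turn draws on the shift schedules of [FMTT18] and on coupling by change of measure [ATW06]. We shift the independent Gaussians from which the correlated noise is generated. Each shift then has after-effects that later shifts must correct. Bounding these by the triangle inequality could be lossy. We show that it loses nothing for matched noise, using a version of the least superharmonic majorant from potential theory.

The lower bounds need losses that are not quadratic. The optimal $w$ in (1.2) describes dynamics whose curvature changes over time, whereas the losses are fixed. We therefore use one coordinate of the iterate as a clock. Storing side information in the iterate is familiar from non-convex lower bounds [Ann24, SNG+24]. Here it must be done while keeping the Hessian between $mI$ and $MI$.

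For small learning rates the clock is not enough, since the optimal $w$ may erase earlier noise faster than any admissible curvature can. Instead, we let the differing record act on whichever of many coordinates has fluctuated the most. The number of coordinates offsets the probability cost of that fluctuation, so the earlier noise gives no protection in the tail of the tradeoff curve.

### 1.3 Outline

§2 fixes the setting. §3 develops the upper and lower bound techniques. §4 states the privacy results, and §5 lists open questions. Proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Differential privacy

The tradeoff function $T(P,Q)(\alpha)$ is the smallest type II error of a test of $P$ against $Q$ with type I error at most $\alpha$. Write $G(\mu)=T(\mathcal N(0,1),\mathcal N(\mu,1))$. An algorithm is $\mu$-GDP if its outputs on any two adjacent datasets have tradeoff function at least $G(\mu)$.

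**Lemma 2.1** ([DRS22]).

(a) *Applying the same map to two random variables cannot decrease their tradeoff function.*

(b) *Suppose that, given any common history, the $k$-th entries of two random sequences have laws $\mathcal N(x,I)$ and $\mathcal N(x',I)$ with $\|x-x'\|\le u_k$. Then the sequences have tradeoff function at least $G(\|u\|)$.*

(c) *If $T(P,Q)\ge G(\mu)$, then for every event $A$, $\varepsilon\ge0$ and $q>1$,*

$$Q(A)-e^\varepsilon P(A)\le\delta_\mu(\varepsilon):=\Phi\!\left(\tfrac\mu2-\tfrac\varepsilon\mu\right)-e^\varepsilon\Phi\!\left(-\tfrac\mu2-\tfrac\varepsilon\mu\right),$$

$$Q(A)^q\le P(A)^{q-1}e^{q(q-1)\mu^2/2}.\tag{2.1}$$

A half-line attains the first bound in (c) for the Gaussian pair. The second bound is the conversion from GDP to Rényi DP, applied to the indicator of $A$.

### 2.2 Convex optimization

Throughout, $0\le m<M$. Call a loss *admissible* if it is $m$-strongly convex and $M$-smooth. A function with locally Lipschitz gradient is admissible if and only if $mI\preceq\nabla^2f\preceq MI$ almost everywhere. For admissible $f$ and any $\eta_k>0$, the map $x\mapsto x-\eta_k\nabla f(x)$ is Lipschitz with constant

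$$c_k=\max\{|1-\eta_km|,\ |1-\eta_kM|\}>0.$$

We write $c$ when the learning rate is constant.

### 2.3 Private optimization algorithms

Fix batches $I_1,\dots,I_t\subseteq[n]$, learning rates $\eta_k>0$, and a lower triangular $t\times t$ matrix $B$ with positive diagonal. Put $C=B^{-1}$. The algorithm runs

$$X_k=\Pi_{\mathcal K}\Big[X_{k-1}-\frac{\eta_k}{|I_k|}\sum_{i\in I_k}\nabla f_i(X_{k-1})+(BZ)_k\Big],\qquad (BZ)_k=\sum_{j\le k}B_{kj}Z_j,$$

and releases $X_t$. Here $\mathcal K\subseteq\mathbb R^d$ is closed and convex, and the *seeds* $Z_j\sim\mathcal N(0,I_d)$ are independent. The algorithms of [BSA24] have $\eta_k=\eta$ and $B=\eta\sigma I$. *Cyclic batches* means that the algorithm repeatedly passes through a fixed partition into $l=n/b$ batches of size $b$, for $E=t/l$ epochs.

Fix the index $i^*$ of the differing record. An *instance* consists of a dimension $d$, a set $\mathcal K$, a starting point, and two datasets of admissible losses that differ only at $i^*$. As in [BSA24], the gradients of any two of these losses must differ by at most $L$ at every point. The sensitivity of step $k$ is then

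$$s_k=\frac{\eta_kL}{|I_k|}\,\mathbf 1\{i^*\in I_k\},$$

and we assume $s\neq0$.

**Definition 2.2** (Worst-case tradeoff). Let $f_\star$ be the pointwise infimum of $T(X_t,X_t')$ over all instances, where $X_t$ and $X_t'$ are the outputs on the two datasets. The *optimal GDP parameter* is the least $\mu$ with $f_\star\ge G(\mu)$.

Our statements are thus per record. The parameter of the algorithm is the maximum over $i^*$.

## 3 Shifted interpolation and its converse

### 3.1 Previous (divergent) bounds, via the matrix mechanism

When $C$ has nonnegative entries, the standard analysis gives $\|Cs\|$-GDP for the whole trajectory [DMR+22, CMRT23]. It removes the discrepancy between the two runs as soon as it appears. If $B$ has diagonal $\eta\sigma$, this parameter is at least $\frac{L}{b\sigma}\sqrt E$ after $E$ cyclic epochs.

### 3.2 Convergent bounds, via shifting the seeds

We instead run the algorithm on the second dataset with seeds $Z_k+U_k$, where $\|U_k\|\le u_k$. The shifts only need to steer this run onto the first one by time $t$. Let $\widehat B$ have the same diagonal as $B$, and entries $-|B_{kj}|$ below the diagonal. Then $(\widehat Bu)_k$ is the correction available at step $k$, minus the worst-case after-effects of earlier shifts.

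**Theorem 3.1.** *Let $u\in\mathbb R^t_{\ge0}$ satisfy*

$$\sum_{k=\tau}^tc_{k+1}\cdots c_t\,(s-\widehat Bu)_k\le0\qquad\text{for all }\tau\in[t].\tag{3.1}$$

*Then $f_\star\ge G(\|u\|)$.*

The next lemma optimizes $u$. Write $x_+$ for the entrywise positive part, and define

$$\bar\mu=\max_{w\in W\setminus\{0\}}\frac{\langle s,w\rangle}{\|(\widehat B^\top w)_+\|}.$$

**Lemma 3.2** (Duality).

(a) *Some $u\ge0$ satisfying (3.1) has $\|u\|=\bar\mu$.*

(b) *Suppose that $B_{kj}\le0$ for $j<k$, and that $C_{i,k-1}\le c_kC_{ik}$ for $2\le k\le i$. Then $\bar\mu=\mu_\star$, and (1.2) has a maximizer with $B^\top w\ge0$.*

### 3.3 Matching lower bounds, via a clock

Fixed admissible losses can simulate dynamics that change at every step.

**Lemma 3.3** (Clock). *Let $h_1,\dots,h_t\in(m,M)$. Let $g_1,\dots,g_t:\mathbb R^d\to\mathbb R$ have $\Lambda$-Lipschitz gradients of norm at most $\rho<1$, where $L\Lambda<\min_k\min\{h_k-m,M-h_k\}$. Starting from $Y_0=Y_0'=0$, define*

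$$Y_k=(1-\eta_kh_k)Y_{k-1}+(BZ)_k,\qquad Y'_k=(1-\eta_kh_k)Y'_{k-1}+s_k\nabla g_k(Y'_{k-1})+(BZ)_k.$$

*For every $\epsilon>0$, there is an instance with $\mathcal K=\mathbb R^{d+1}$ in which the last $d$ coordinates of $X_t$ and $X_t'$ are within total variation distance $\epsilon$ of $Y_t$ and $Y_t'$, respectively. One instance works for all batch schedules.*

Linear functions $g_k$ give the following.

**Corollary 3.4.** *Let $w_t=1$ and $w_{k-1}=(1-\eta_kh_k)w_k$, with $h_k\in[m,M]$. Then*

$$f_\star\le G\Big(\sum_ks_k|w_k|\big/\|B^\top w\|\Big),$$

*and two-dimensional instances suffice to approach this bound.*

The two sides meet whenever a maximizer of (1.2) has this form and Lemma 3.2(b) applies.

## 4 Exact privacy for noisy optimization algorithms

### 4.1 Correlated noise

Theorem 3.1 and Lemma 3.2(a) immediately give a general guarantee.

**Theorem 4.1.** *For every $B$ and every schedule of batches and learning rates, $f_\star\ge G(\bar\mu)$.*

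Since $(\widehat B^\top w)_t=B_{tt}w_t$, we have $\bar\mu\le\sum_kc_{k+1}\cdots c_t\,s_k/B_{tt}$. This is bounded in $t$ for strongly convex losses when $\eta<2/M$ and the diagonal of $B$ are constant.

If $B$ is nonpositive below the diagonal, then $C\ge0$, and so $\langle s,w\rangle=\langle Cs,B^\top w\rangle\le\|Cs\|\,\|(B^\top w)_+\|$. In that case $\bar\mu$ is never worse than the bound of §3.1.

**Definition 4.2** (Matched noise). The matrix $B$ is *matched* if $B_{kj}\le0$ for $j<k$ and

$$(1-\eta_kM)\,C_{ik}\le C_{i,k-1}\le(1-\eta_km)\,C_{ik}\qquad\text{for }2\le k\le i\le t.$$

That is, earlier noise is subtracted, and the rows of $C$ decay at rates that some curvature in $[m,M]$ could produce. With a constant learning rate $\eta\le2/(M+m)$, take $B_{kj}=\eta\sigma\beta_{k-j}$ and write $\beta(z)=\sum_j\beta_jz^j$. The following choices are matched.

- **DP-$\lambda$CGD** [KMPL26] has $\beta(z)=1-\lambda z$ with $0\le\lambda<1$. Consecutive entries of $C$ have ratio $\lambda$, so it is matched if $\eta m\le1-\lambda\le\eta M$.
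- **$\nu$-DP-FTRL** [CDP+24] has $\beta(z)=\sqrt{1-(1-\nu)z}$. The ratios are $(1-\nu)\frac{2j+1}{2j+2}$ for $j\ge0$, so it is matched if $\eta m\le\nu\le2\eta M-1$. For convex losses ($m=0$) and $\eta M\ge1/2$, this includes the square-root factorization $\nu=0$.

**Theorem 4.3.** *Suppose that $\eta_k\le2/(M+m)$ for all $k$ and that $B$ is matched. Then, for every batch schedule,*

$$f_\star=G(\mu_\star).$$

For long runs there is a closed form, which needs no lower bound on the learning rate.

**Theorem 4.4.** *Let $m>0$ and $\eta_k=\eta\le2/(M+m)$, and use cyclic batches with $l\ge1$. Let $B_{kj}=\eta\sigma\beta_{k-j}$, where $\beta_0=1$, $\beta_j\le0$ for $j\ge1$, and $\sum_{j\ge1}|\beta_j|c^{-j}\le1$. Define*

$$\frac{\beta(z)}{1-cz}=\sum_{r\ge0}\gamma_rz^r,\qquad\kappa=\sum_{r\ge0}\gamma_r^2,\qquad\mu_\infty=\frac{L}{b\sigma(1-c^l)\sqrt\kappa}.$$

*For every $t$, the algorithm is $(\mu_\infty+\frac L{b\sigma})$-GDP. If $2\kappa(1-c^{l-1})\le1$, then it is $\mu_\infty$-GDP for every $t$, and $f_\star\to G(\mu_\infty)$ as $E\to\infty$ for a record in the last batch.*

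The last condition always holds for full batches. For DP-$\lambda$CGD with $\lambda\le c$, we have $\kappa=1+\frac{(c-\lambda)^2}{1-c^2}$. Taking $\lambda=0$ and $l=1$ recovers the limit of (1.1). For $\nu$-DP-FTRL with $\nu=\eta m$,

$$\kappa=\sum_{r\ge0}\binom{2r}{r}^2\Big(\frac c4\Big)^{2r}\le1+\frac1\pi\log\frac1{1-c^2}.$$

### 4.2 Independent noise

We first record the previous bounds.

**Theorem 4.5** ([BSA24, Theorems 4.2 and 4.5]). *Let $m>0$, $\eta_k=\eta<2/M$ and $B=\eta\sigma I$. With full batches, the algorithm is $\mu$-GDP for $\mu$ as in (1.1), and this is exact if $\eta\le2/(M+m)$. With cyclic batches, it is $\mu$-GDP for*

$$\mu=\frac L{b\sigma}\sqrt{1+c^{2l-2}\frac{1-c^2}{(1-c^l)^2}\,\frac{1-c^{l(E-1)}}{1+c^{l(E-1)}}}.\tag{4.1}$$

The next theorem determines the optimal parameter for all schedules.

**Theorem 4.6.** *Let $B$ be diagonal, and let the batches and learning rates be arbitrary. Then the optimal GDP parameter is $\mu_\star$. If $\eta_km\le1\le\eta_kM$ for all $k$, then moreover $f_\star=G(\mu_\star)$.*

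The lower bound uses only (2.1). It therefore also shows that $\mu_\star^2/2$ is the optimal parameter for zero-concentrated DP.

**Corollary 4.7.** *Consider the setting of Theorem 4.5.*

(a) *With full batches, $f_\star=G(\mu)$ for $\mu$ as in (1.1), for every $\eta\in(0,2/M)$.*

(b) *With cyclic batches and $l\ge2$, the optimal GDP parameter of the algorithm is (4.1), for every $\eta\in(0,2/M)$.*

To see the size of the gap closed by (b), let $c\to1$ and measure $\mu^2$ in units of $(L/b\sigma)^2$. The quadratic lower bound of [BSA24, Appendix C.5] is then $E/l$, while the true value is $1+(E-1)/l$.

These results also compare the two kinds of noise under optimal accounting. In the setting of Theorem 4.4, with $l\ge2$ and $2\kappa(1-c^{l-1})\le1$, calibrate both kinds to the same time-uniform GDP parameter. On quadratics with Hessian $mI$, the limiting variance per coordinate is $\eta^2\sigma^2\kappa$ for correlated noise and $\eta^2\sigma^2/(1-c^2)$ for independent noise. After calibration, the second exceeds the first by the factor

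$$c^{2l-2}+\frac{(1-c^l)^2}{1-c^2}.$$

For $\nu=\eta m$ and $l=\lceil1/(2\kappa\nu)\rceil$, this factor is $\Omega(1/(\nu\log^2(1/\nu)))$ as $\nu\to0$. So a separation like the single-pass one of [CDP+24] persists with many epochs and hidden iterates.

### 4.3 Random batches

Now let $B=\eta\sigma I$ and $\eta_k=\eta\le2/M$. Batches of size $b$ are either drawn independently and uniformly, or taken from a fresh uniform partition in each epoch (random reshuffling). They are not released. Let $\delta_\star(\varepsilon)$ be the least $\delta$ for which the algorithm is $(\varepsilon,\delta)$-DP on all instances. Put

$$p=\frac bn,\qquad t_{\rm eff}=\frac{(\sum_{r=0}^{t-1}c^r)^2}{\sum_{r=0}^{t-1}c^{2r}},\qquad\mu_{\rm GD}=\frac L{n\sigma}\sqrt{t_{\rm eff}}.$$

For $c<1$, the parameter $\mu_{\rm GD}$ is (1.1). We call $p\,t_{\rm eff}$ the number of effective epochs.

**Theorem 4.8.** *For both sampling schemes and every $\varepsilon\ge0$, we have $\delta_\star(\varepsilon)\le\mathbb E\,\delta_{\mu_\star}(\varepsilon)$, where the expectation is over the batches. Moreover,*

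$$|\delta_\star(\varepsilon)-\delta_{\mu_{\rm GD}}(\varepsilon)|\le2\mu_{\rm GD}\sqrt{\frac{1+\log t_{\rm eff}}{p\,t_{\rm eff}}}.$$

For example, fix $L/(b\sigma)$ and let $p\to0$ with $1-c\asymp p^2$ and $t(1-c)\to\infty$. Then $\mu_{\rm GD}\asymp1$, and the error is $O(\sqrt{p\log(1/p)})$. In this regime the bound of [BSA24, Theorem 4.9] becomes vacuous for every choice of its parameter $\tau$. Its subsampled factors need $t-\tau=O(p^{-2})$, and its Gaussian factor then has a parameter of order $1/(1-c)$.

## 5 Discussion

For independent noise and small learning rates, our lower bound uses vanishing type I error and growing dimension. A better guarantee may hold in the bulk of the tradeoff curve, and the exact curve remains open.

We also do not know the optimal parameter for general unmatched noise. One example is a banded $C$ whose inverse has entries of both signs below the diagonal. Finally, (1.2) can serve as the privacy constraint when designing $B$, and the best correlation for the last iterate may differ from the best one for the whole trajectory.

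## A Deferred details for §3

### A.1 Proof of Theorem 3.1

Let $\phi_k$ and $\phi'_k$ be the gradient steps on the two datasets. They are $c_k$-Lipschitz and differ pointwise by at most $s_k$. Set $\widetilde X_0=X_0$, and recursively define

$$D_k=\phi_k(X_{k-1})-\phi_k'(\widetilde X_{k-1})-\sum_{j<k}B_{kj}U_j,$$

$$\widetilde X_k=\Pi_{\mathcal K}\big[\phi_k'(\widetilde X_{k-1})+(B(Z+U))_k\big],$$

where $U_k$ is the projection of $D_k/B_{kk}$ onto the centered ball of radius $u_k$.

Before applying $\Pi_{\mathcal K}$, the updates for $X_k$ and $\widetilde X_k$ differ by $D_k-B_{kk}U_k$. This vector has norm $(\|D_k\|-B_{kk}u_k)_+$. Since $\Pi_{\mathcal K}$ is $1$-Lipschitz, induction gives $\|X_k-\widetilde X_k\|\le z_k$, where

$$z_0=0,\qquad z_k=\big(c_kz_{k-1}+(s-\widehat Bu)_k\big)_+.$$

Suppose that $z_t>0$, and let $\tau-1$ be the last index at which $z$ vanishes. Then $z_t$ equals the left side of (3.1), a contradiction. Hence $X_t=\widetilde X_t$.

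Let $\Psi$ map the seeds to the output on the second dataset. Then $X_t'=\Psi(Z)$ and $X_t=\Psi(Z+U)$. Each $U_k$ is a function of $Z_1,\dots,Z_{k-1}$. By induction, these seeds can be recovered from $(Z_j+U_j)_{j<k}$. Given that history, $Z_k+U_k$ therefore has law $\mathcal N(U_k,I)$, with $\|U_k\|\le u_k$. Lemma 2.1(a) and (b) finish the proof. ∎

### A.2 Proof of Lemma 3.2

(a) The function $J(w)=2\langle s,w\rangle-\|(\widehat B^\top w)_+\|^2$ is continuously differentiable. On $W$, every coordinate is bounded by a constant times $w_t$, and $(\widehat B^\top w)_t=B_{tt}w_t$. So $J$ attains its maximum over $W$ at some $w^\circ$. Since $s\neq0$ and $W$ contains strictly positive vectors, $w^\circ\neq0$.

Put $u=(\widehat B^\top w^\circ)_+$. Then $\nabla J(w^\circ)=2(s-\widehat Bu)$. Because $W$ is a convex cone,

$$\langle s-\widehat Bu,w\rangle\le0\quad\text{for all }w\in W,\qquad\text{with equality at }w=w^\circ.$$

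Choosing $w_k=c_{k+1}\cdots c_t\mathbf 1\{k\ge\tau\}$ gives (3.1). Also,

$$\langle s,w\rangle\le\langle u,\widehat B^\top w\rangle\le\|u\|\,\|(\widehat B^\top w)_+\|,$$

with equality throughout at $w^\circ$. Hence $\|u\|=\bar\mu$.

(b) Here $\widehat B=B$, so $\mu_\star\le\bar\mu$. Let $w$ attain $\bar\mu$. For $k=t,t-1,\dots,1$, define

$$\widehat w_k=-\frac1{B_{kk}}\sum_{i>k}B_{ik}w_i',\qquad w_k'=\max\{w_k,\widehat w_k\}.$$

Then $w'\ge w$. Since $B_{ik}\le0$ for $i>k$, the vector $u'=B^\top w'$ satisfies

$$u_k'=B_{kk}(w'_k-\widehat w_k)=\Big(B_{kk}w_k+\sum_{i>k}B_{ik}w_i'\Big)_+\le\big((B^\top w)_k\big)_+.$$

In particular $u'\ge0$.

It remains to check that $w'\in W$. From $w'=C^\top u'$ and $C_{jj}=1/B_{jj}$, we obtain

$$\widehat w_{k-1}=\sum_{i\ge k}C_{i,k-1}u_i'\le c_k\sum_{i\ge k}C_{ik}u_i'=c_kw_k'.$$

Also $w_{k-1}\le c_kw_k\le c_kw_k'$. Thus $w'\in W$, and $\langle s,w'\rangle/\|B^\top w'\|\ge\bar\mu$. So $\mu_\star=\bar\mu$, and $w'$ is the required maximizer. ∎

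### A.3 Proof of Lemma 3.3

**Truncation.** Choose $r$ so that, with probability at least $1-\epsilon/2$, all $Y_k$ and $Y_k'$ lie in the open ball of radius $r$. There are finitely many batch schedules, so one $r$ works for all of them.

Let $\theta:\mathbb R\to\mathbb R$ be smooth, equal to the identity on $[-1,1]$, and such that $\theta'$ is compactly supported with $|\theta'|\le1$. Replace $g_k$ by $A\theta(g_k/A)$ for a large constant $A$. This leaves $g_k$ unchanged on the ball, preserves the gradient bound, and increases $\Lambda$ by $O(1/A)$. We may therefore assume that each $g_k$ is bounded.

Let $\psi$ be the radial function with $\psi(0)=0$ and radial derivative $x\mapsto\min\{x,(2r-x)_+\}$. It equals $\|y\|^2/2$ on the ball. Both $\psi$ and $\nabla\psi$ are bounded, and $\nabla\psi$ is $1$-Lipschitz.

**The losses.** Choose $h_0\in(m,M)$ so that the numbers $x_k=\prod_{j\le k}(1-\eta_jh_0)$, for $0\le k<t$, are distinct. This is possible because they are polynomials in $h_0$ of different degrees. Let $\chi_1,\dots,\chi_t:\mathbb R\to[0,1]$ be smooth with disjoint compact supports, with $\chi_k=1$ near $x_{k-1}$. Put $\bar h=(m+M)/2$. On $\mathbb R\times\mathbb R^d$, define

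$$f(x,y)=\frac{h_0}2x^2+\frac{\bar h}2\|y\|^2+\sum_k\chi_k(x/R)(h_k-\bar h)\psi(y),$$

$$f'(x,y)=f(x,y)-L\sum_k\chi_k(x/R)g_k(y).$$

Up to a uniform $O(1/R)$ error, both Hessians are block diagonal almost everywhere. The first block is $h_0$. The second differs from $\bar hI$ in operator norm by at most

$$\max_k|h_k-\bar h|+L\Lambda<\frac{M-m}2.$$

Also $\|\nabla f-\nabla f'\|\le L\rho+O(1/R)$. So for large $R$, both losses are admissible and their gradients differ by at most $L$.

**The dynamics.** Give every record the loss $f$, except that $i^*$ has the loss $f'$ in the second dataset. Start at $(R,0)$. Let $\vartheta_0=R$, and let $\vartheta_k$ be $(1-\eta_kh_0)\vartheta_{k-1}$ plus the first coordinate of the noise at step $k$.

The law of $\vartheta_k-Rx_k$ does not depend on $R$. So for large $R$, with probability at least $1-\epsilon/2$, each $\chi_k$ equals $1$ near $\vartheta_{k-1}/R$. On this event and the truncation event, induction gives $X_k=(\vartheta_k,Y_k)$ and $X_k'=(\vartheta_k,Y_k')$ for all $k$. ∎

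### A.4 Proof of Corollary 3.4

First suppose that all $h_k$ lie in $(m,M)$. Apply Lemma 3.3 with $d=1$ and $g_k(y)=\rho\operatorname{sign}(w_k)y$. Then $Y_t$ and $Y_t'$ are Gaussian with variance $\|B^\top w\|^2$, and their means differ by $\rho\sum_ks_k|w_k|$.

An $\epsilon$ change in total variation changes each error of a test by at most $\epsilon$. Hence $f_\star(\alpha)\le T(Y_t,Y_t')(\alpha-\epsilon)+\epsilon$ for $\alpha>\epsilon$. Let $\epsilon\to0$ and $\rho\to1$, and extend to $h_k\in[m,M]$ by continuity. The case $\alpha=0$ is trivial, since $G(\mu)(0)=1$. ∎

## B Deferred details for §4

### B.1 Proof of Theorem 4.3

The bound on the learning rates gives $c_k=1-\eta_km$, so Lemma 3.2(b) applies. Together with Theorem 4.1, it gives $f_\star\ge G(\mu_\star)$.

The same lemma provides a maximizer $w$ of (1.2) with $u=B^\top w\ge0$. Scale it so that $w_t=1$. Since $B$ is matched,

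$$(1-\eta_km)w_k\ge w_{k-1}\ge\sum_{i\ge k}C_{i,k-1}u_i\ge(1-\eta_kM)\sum_{i\ge k}C_{ik}u_i=(1-\eta_kM)w_k.$$

Therefore $w_{k-1}=(1-\eta_kh_k)w_k$ for some $h_k\in[m,M]$. Corollary 3.4 gives $f_\star\le G(\mu_\star)$. ∎

### B.2 Proof of Theorem 4.4

Divide $s$ and $B$ by $\eta\sigma$, so that $s_k\in\{0,\mu_0\}$ with $\mu_0=L/(b\sigma)$. By assumption,

$$\gamma_r=c^r\Big(1-\sum_{j=1}^r|\beta_j|c^{-j}\Big)\in[0,c^r].$$

Set $K=\mu_0/(\kappa(1-c^l))$ and $u_{t-r}=K\gamma_r$ for $0\le r<t$. Then $u\ge0$ and $\|u\|\le\mu_\infty$.

We check (3.1) for $\tau=t-R+1$, where $1\le R\le t$. The record participates once every $l$ steps, so

$$\sum_{r<R}c^rs_{t-r}\le\mu_0\frac{1-c^{l\lceil R/l\rceil}}{1-c^l}\le K\kappa\,(1-c^{R+l-1}).\tag{B.1}$$

Let $a_r=\sum_{j\ge0}\beta_j\gamma_{r+j}$. Then $(Bu)_{t-r}\ge Ka_r$, because the terms omitted from the left side are nonpositive. By the definition of $\gamma$,

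$$\sum_{r\ge R}c^{r-R}a_r=\sum_{j\ge0}\gamma_j\gamma_{j+R}=:A_R.$$

Since $A_0=\kappa$, it follows that

$$\sum_{r<R}c^r(Bu)_{t-r}\ge K(\kappa-c^RA_R).\tag{B.2}$$

The squared distance between $\gamma$ and its right shift by $R$ is $2\kappa-2A_R$, and it is at least $\gamma_0^2=1$. Hence $A_R\le\kappa-\frac12$.

If $2\kappa(1-c^{l-1})\le1$, then $A_R\le\kappa c^{l-1}$. The right side of (B.2) is then at least that of (B.1), and Theorem 3.1 gives $\mu_\infty$-GDP. In general, the shortfall is at most $K\kappa c^R(1-c^{l-1})\le\mu_0$. Adding $\mu_0$ to $u_t$ covers it, which gives $(\mu_\infty+\mu_0)$-GDP.

For the converse, apply Corollary 3.4 with $h_k=m$, so that $w_k=c^{t-k}$. For a record in the last batch, $\langle s,w\rangle\to\mu_0/(1-c^l)$ and $\|B^\top w\|^2=\sum_{r<t}\gamma_r^2\to\kappa$. ∎

### B.3 Proof of Theorem 4.6

A diagonal $B$ satisfies the hypotheses of Lemma 3.2(b), so $f_\star\ge G(\mu_\star)$.

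If $\eta_km\le1\le\eta_kM$, then $|1-\eta_kh|$ takes every value in $[0,c_k]$ as $h$ ranges over $[m,M]$. So every nonzero element of $W$ has the form required by Corollary 3.4, up to scaling and signs. Signs do not affect $\|B^\top w\|$ when $B$ is diagonal. This proves the second assertion.

Now let the learning rates be arbitrary, and suppose that $f_\star\ge G(\mu')$ for some $\mu'>0$. We show that $\mu'\ge\mu_\star$.

**Step 1: reduction to a random walk.** Fix $\rho\in(0,1)$, curvatures $h_k\in(m,M)$ with $\eta_kh_k\ne1$, and numbers $0=\omega_0<\omega_1<\dots<\omega_t$. Define

$$\Gamma_k=\prod_{j>k}(1-\eta_jh_j),\qquad v_k=\Gamma_k^2B_{kk}^2,\qquad\hat s_k=|\Gamma_k|s_k.$$

Scale $\omega$ so that $\sum_kv_k\omega_k^2=1$, and put $\mu=\sum_k\hat s_k\omega_k$. This is the ratio in (1.2) at $w_k=|\Gamma_k|\omega_k$.

Every element of $W$ has the form $w_k=c_{k+1}\cdots c_t\,\omega_k$ with $\omega$ nonnegative and nondecreasing. Also, $|1-\eta_kh_k|$ can be taken arbitrarily close to $c_k$. So $\mu$ can be made arbitrarily close to $\mu_\star$, and it suffices to prove that $\mu'\ge\rho\mu$.

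In Lemma 3.3, take $g_k(y)=\operatorname{sign}(\Gamma_k)\,\hat g_k(\Gamma_{k-1}y)/\Gamma_{k-1}$, with $\hat g_k$ defined below. Then $S_k=\Gamma_kY_k$ and $S'_k=\Gamma_kY_k'$ satisfy

$$S_k=S_{k-1}+\xi_k,\qquad S_k'=S'_{k-1}+\hat s_k\nabla\hat g_k(S'_{k-1})+\xi_k,$$

with independent $\xi_k\sim\mathcal N(0,v_kI)$.

**Step 2: the perturbation.** Let $\zeta\to\infty$, with everything above fixed. Put

$$a_\tau=\sqrt{\omega_\tau^2-\omega_{\tau-1}^2},\qquad\bar v_k=\sum_{j\le k}v_j,\qquad N_\tau=\Big\lceil\exp\big(\tfrac12\zeta^2a_\tau^2\bar v_{\tau-1}-\zeta^{7/4}\big)\Big\rceil.$$

Note that $N_1=1$. The state has blocks $y^\tau\in\mathbb R^{N_\tau}$ for $\tau\in[t]$. For $k\ge\tau$, define the threshold $\theta_{\tau,k}=\zeta a_\tau\bar v_{k-1}-\sqrt\zeta$.

Let $H(0)=0$ and $H'(x)=\min\{x/\sqrt\zeta,1\}$ for $x\ge0$. Set

$$\hat g_k(y)=\rho\sum_{\tau\le k}\frac{a_\tau}{\omega_k}\,H\big(\|(y^\tau-\theta_{\tau,k}\mathbf 1)_+\|\big).$$

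For $\tau\le k$, block $\tau$ of $\nabla\hat g_k$ is $\rho a_\tau/\omega_k$ times the projection of $(y^\tau-\theta_{\tau,k}\mathbf 1)_+/\sqrt\zeta$ onto the unit ball. Since $\sum_{\tau\le k}a_\tau^2=\omega_k^2$, this gradient has norm at most $\rho$ and is $\zeta^{-1/2}$-Lipschitz.

So Lemma 3.3 applies for large $\zeta$. Letting its $\epsilon$ tend to zero at fixed $\zeta$ shows that the laws of $S_t$ and $S_t'$ satisfy (2.1) with parameter $\mu'$.

**Step 3: the test.** Let $A$ be the set of states in which every block $\tau$ has a coordinate that is at least $\zeta a_\tau\bar v_t$. A union bound in each block gives

$$\mathbb P(S_t\in A)\le\alpha:=\prod_\tau N_\tau\,e^{-\zeta^2a_\tau^2\bar v_t/2}.$$

Since $\sum_\tau a_\tau^2(\bar v_t-\bar v_{\tau-1})=\sum_kv_k\omega_k^2=1$, we have

$$\log\alpha=-\zeta^2/2+o(\zeta^2).\tag{B.3}$$

**Step 4: the power of the test.** Put $\Delta_\tau=\rho a_\tau\sum_{k\ge\tau}\hat s_k/\omega_k$, so that $\sum_\tau a_\tau\Delta_\tau=\rho\mu$. For a choice $\mathbf j=(j_1,\dots,j_t)$ of one coordinate in each block, let $\mathcal E_{\mathbf j}$ be the event that the following hold in every block $\tau$:

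(i) Coordinate $j_\tau$ of $\xi_k$ is at least $\zeta a_\tau v_k$ for each $k<t$, and at least $\zeta a_\tau v_t-\Delta_\tau$ for $k=t$.

(ii) For every $k\ge\tau$, all other coordinates of $S_{k-1}$ are at most $\theta_{\tau,k}$.

These events are disjoint, because on $\mathcal E_{\mathbf j}$ the only coordinate of $S^\tau_{t-1}$ above $\theta_{\tau,t}$ is $j_\tau$.

On $\mathcal E_{\mathbf j}$, the difference $S_k'-S_k$ is nonnegative and supported on the chosen coordinates. Indeed, suppose this holds at time $k-1$. In each block $\tau\le k$ of $S'_{k-1}$, the chosen coordinate exceeds $\theta_{\tau,k}$ by at least $\sqrt\zeta$, and no other coordinate exceeds it. The perturbation at step $k$ therefore adds exactly $\rho\hat s_ka_\tau/\omega_k$ to the chosen coordinate and nothing to the others. The total added in block $\tau$ is $\Delta_\tau$, so (i) implies $S_t'\in A$.

Conditions (i) and (ii) concern different coordinates, so they are independent. For large $\zeta$, the probability that (ii) fails in some block is at most

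$$\sum_{2\le\tau\le k\le t}(N_\tau-1)\,e^{-\theta_{\tau,k}^2/(2\bar v_{k-1})}\le t^2e^{-\zeta^{7/4}+O(\zeta^{3/2})}=o(1).$$

By the estimate $\log\Phi(-x)=-x^2/2-O(\log x)$, the probability that (i) holds in all blocks is

$$\exp\Big(-\sum_\tau\big(\tfrac12\zeta^2a_\tau^2\bar v_t-\zeta a_\tau\Delta_\tau\big)-O(\log\zeta)\Big).$$

Summing over the $\prod_\tau N_\tau$ choices of $\mathbf j$ gives

$$\mathbb P(S_t'\in A)\ge\alpha\exp\big(\zeta\rho\mu-O(\log\zeta)\big).$$

**Step 5: conclusion.** Substituting the two probability bounds into (2.1) yields

$$\log\alpha+q\big(\zeta\rho\mu-O(\log\zeta)\big)\le q^2\mu'^2/2.$$

Take $q=\zeta/\mu'$, divide by $\zeta^2$, and use (B.3). In the limit, $-\frac12+\rho\mu/\mu'\le\frac12$. Hence $\mu'\ge\rho\mu$. ∎

### B.4 Proof of Corollary 4.7

(a) The following calculation needs only $c\le1$. Let $e_k=c^{t-k}$. For $w\in W$, both $e_k$ and $w_k/e_k$ are nondecreasing in $k$. Chebyshev's sum inequality with weights $e_k$, followed by Cauchy–Schwarz, gives

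$$\|e\|^2\langle\mathbf 1,w\rangle\le\langle\mathbf 1,e\rangle\langle e,w\rangle\le\langle\mathbf 1,e\rangle\|e\|\|w\|.$$

Thus

$$\max_{w\in W,\ \|w\|=1}\langle\mathbf 1,w\rangle=\frac{\langle\mathbf 1,e\rangle}{\|e\|}=\sqrt{t_{\rm eff}},\tag{B.4}$$

and $\mu_\star$ equals (1.1). Corollary 3.4, with a constant $h_k\in\{m,M\}$ satisfying $|1-\eta h_k|=c$, gives the matching curve.

(b) By Theorems 4.5 and 4.6, it suffices to find a record and a vector $w\in W$ whose ratio in (1.2) equals (4.1). Take a record in the last batch, so that $s$ is supported on $l,2l,\dots,t$. Set

$$w_t=1,\qquad w_k=Ac^{t-1-k}\ \ (l\le k<t),\qquad w_k=0\ \ (k<l),$$

where

$$A=\frac{c^{l-1}(1-c^2)}{(1-c^l)(1+c^{t-l})}.$$

Since $l\ge2$, we have $A\le c$, so $w\in W$. Summing geometric series gives

$$\sum_{j=1}^Ew_{jl}=\|w\|^2=1+Ac^{l-1}\frac{1-c^{t-l}}{1-c^l}.$$

The ratio is therefore $\frac L{b\sigma}\|w\|$, which is (4.1). ∎

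### B.5 Proof of Theorem 4.8

Let $V_k=\mathbf 1\{i^*\in I_k\}$ and $\mu_0=L/(b\sigma)$. The claimed error equals $2\mu_0\sqrt{p(1+\log t_{\rm eff})}$.

The total variation distance between $\mathcal N(x,1)$ and $\mathcal N(x',1)$ is at most $|x-x'|/\sqrt{2\pi}$. Consequently, the increasing function $\mu\mapsto\delta_\mu(\varepsilon)$ is $(2\pi)^{-1/2}$-Lipschitz.

**Upper bound.** Condition on the batches, apply Theorem 4.6 and Lemma 2.1(c), and average. This gives $\delta_\star(\varepsilon)\le\mathbb E\,\delta_{\mu_\star}(\varepsilon)$. By (B.4),

$$\mu_\star\le\mu_{\rm GD}+\mu_0D,\qquad D=\max_{w\in W,\ \|w\|\le1}\langle V-p\mathbf 1,w\rangle.$$

We bound $D$ by maximal inequalities for partial sums, as is standard in isotonic regression (see, e.g., [Zha02]). Reverse time by writing $y_r=w_{t+1-r}$ and $\xi_r=V_{t+1-r}-p$. For $2^j\le t$, let $Q_j$ be the largest initial partial sum of $\xi$ on the block $[2^j,2^{j+1})\cap[t]$, including the empty sum. Since $y$ is nonnegative and nonincreasing, summation by parts gives

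$$\langle\xi,y\rangle\le\sum_jy_{2^j}Q_j.$$

For both sampling schemes, $\mathbb EQ_j^2\le4p2^j$. For independent batches this is Doob's inequality. For reshuffling, complete epochs contribute zero to any sum, so $Q_j\le2$. Also, $Q_j$ is at most the number of participations in the block, whose mean is at most $p2^j$.

Put $A_0=1$ and $A_j=2^{j-1}c^{1-2^{j-1}}$ for $j\ge1$. From $y_{r+1}\le cy_r$ and the AM–GM inequality,

$$\sum_{2^{j-1}<r\le2^j}y_r^2\ge y_{2^j}^2\sum_{0\le i<2^{j-1}}c^{-2i}\ge A_jy_{2^j}^2\qquad(j\ge1).$$

Hence $\sum_jA_jy_{2^j}^2\le1$, and Cauchy–Schwarz gives $D^2\le\sum_jQ_j^2/A_j$.

For $1\le i\le t$, we have $ic^{i-1}\le\sum_{r<t}c^r\le t_{\rm eff}$. Therefore

$$\mathbb ED^2\le4p\Big(1+2\sum_{j\ge1}\min\{1,\ 2^{1-j}t_{\rm eff}\}\Big)\le4p\,(5+2\log_2t_{\rm eff})\le8\pi p\,(1+\log t_{\rm eff}).$$

It follows that

$$\delta_\star(\varepsilon)-\delta_{\mu_{\rm GD}}(\varepsilon)\le\frac{\mu_0\,\mathbb ED}{\sqrt{2\pi}}\le2\mu_0\sqrt{p(1+\log t_{\rm eff})}.$$

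**Lower bound.** Use the instances of §A.4, with a constant $h_k$ such that $|1-\eta h_k|\to c$. By Lemma 3.3, they work for all batch schedules simultaneously. After rescaling, the last coordinates of their outputs converge in total variation to $\mathcal N(0,1)$ and to the mixture over $V$ of $\mathcal N(\mu_0\langle V,w\rangle,1)$. Here $w=e/\|e\|$, with $e$ as in §B.4.

The random mean $\mu_0\langle V,w\rangle$ has expectation $\mu_{\rm GD}$. Its variance is at most $\mu_0^2p$, because $\operatorname{Cov}(V)\preceq pI$. For independent batches this is immediate. For reshuffling, the covariance is block diagonal with blocks $pI-p^2\mathbf 1\mathbf 1^\top$.

The mixture is therefore within total variation distance $\mu_0\sqrt{p/(2\pi)}$ of $\mathcal N(\mu_{\rm GD},1)$. Testing with the optimal half-line gives

$$\delta_\star(\varepsilon)\ge\delta_{\mu_{\rm GD}}(\varepsilon)-\mu_0\sqrt{p/(2\pi)}.\qquad∎$$
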